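\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\Fix{\mathrm{Fix}}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{mainthm}{Main Result}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\usepackage[hidelinks]{hyperref}

\title[Fixed points and equilibria without closed values]{Fixed points and Nash equilibria without closed values on function lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Zhou's fixed point theorem requires the values of an increasing correspondence to be subcomplete. On closed sublattices of $L^1(\mu;[0,1])$, with $\mu$ a probability measure, we show that nonempty $G_\delta$ values suffice for a fixed point to exist. On these lattices we also determine the largest class of values that guarantees existence, among the classes stable under countable intersections and under inverse images by complete homomorphisms and anti-homomorphisms. As an application, consider a quasisupermodular game with countably many players, strategy lattices of this kind and a subcomplete lattice of feasible profiles. It has a Nash equilibrium if best responses exist and each payoff is of Baire class one in the player's own strategy. This fails for Baire class two.
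\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This paper asks how much closedness the existence theory of supermodular games really needs. In such a game the best response correspondence is increasing, and equilibria are obtained from the following extension of Tarski's theorem \cite{Tar55}. (The terms are recalled in Definition \ref{df:inc}.)

\begin{ft}[{Zhou \cite[Theorem 1]{Zho94}}]\label{ft:Zhou}
Let $L$ be a nonempty complete lattice, and let $F:L\twoheadrightarrow L$ be an increasing correspondence whose values are nonempty subcomplete sublattices. Then $\Fix(F)$ is a nonempty complete lattice.
\end{ft}

The theorems of Topkis \cite{Top79,Top98} and Zhou \cite{Zho94} assume that strategy sets are compact and payoffs are upper semicontinuous. These hypotheses do two jobs: they make the best response sets nonempty, and they make them subcomplete. Yu \cite{Yu24a} showed that the second job is delicate, since subcomplete sublattices need not be closed in the interval topology. She repaired Zhou's argument at this point, and studied games with a constraint on joint strategies and with infinitely many players. The first job is a natural requirement on a game. Our question is to what extent the second one is needed.

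Something is needed. Duffus, Laflamme, Pouzet and Woodrow \cite{DLPW13} proved that every lattice containing an order copy of the power set of $\N$ carries an increasing correspondence with nonempty values and no fixed point. The positive results known to us are of two kinds. Those of the first kind weaken subcompleteness, but keep enough of it to produce extremal elements in the values; see Veinott \cite{Vei92} and Yu \cite{Yu24b,Yu24c,Yu24d}. Those of the second kind restrict the lattice.

\begin{ft}[Kukushkin \cite{Kuk09}]\label{ft:Kuk}
An increasing correspondence with nonempty values, from a poset to a sublattice of a finite product of chains, has an increasing selection.
\end{ft}

For order-convex values, a similar theorem holds on the lattice of down-sets of a poset with no infinite anti-chain \cite{DLPW13}. In both kinds of results, existence comes from an increasing selection and Tarski's theorem.

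We work on \emph{function lattices}, that is, closed sublattices of $L^1(\mu;[0,1])$ for a probability measure $\mu$. They include the usual strategy spaces of vectors, sequences, type-dependent actions and distributions on an interval (Example \ref{eg:lattices}). In a function lattice, a sublattice is subcomplete exactly when it is closed. We isolate a much weaker property, \emph{tail-closedness} (Definition \ref{df:tail}), and show that it governs the existence of fixed points.

\begin{mainthm}\hfill
\begin{enumerate}
\item \textup{(Theorems \ref{thm:Gdelta} and \ref{thm:fix})} On a function lattice, every increasing correspondence with nonempty tail-closed values has a fixed point. In particular, nonempty $G_\delta$ values suffice.
\item \textup{(Theorem \ref{thm:converse})} Among the classes of sublattices of function lattices that are stable in the sense of Definition \ref{df:stable}, the tail-closed sublattices form the largest one for which this fixed point theorem holds.
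\item \textup{(Corollary \ref{cor:Baire})} Consider a quasisupermodular game with countably many players, whose strategy sets are function lattices and whose feasible profiles form a subcomplete sublattice. If best responses exist and each payoff is of Baire class one in the player's own strategy, then there is a Nash equilibrium.
\item \textup{(Theorem \ref{thm:Baire2})} Point \textup{(3)} is false for Baire class two, even for two-player supermodular games on compact lattices.
\end{enumerate}
\end{mainthm}

The functions of Baire class one include the upper semicontinuous ones, the lower semicontinuous ones, and their sums and products. In this generality the classical method is unavailable: an increasing correspondence with $G_\delta$ values may have no increasing selection (Example \ref{eg:noselection}). Our conclusions concern existence. The equilibria keep an interpolation property (Theorem \ref{thm:game}), but they need not form a lattice (Example \ref{eg:notlattice}).

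Section \ref{sec:lattice} introduces tail-closed sublattices. Section \ref{sec:fix} proves the fixed point theorem and its converse. Section \ref{sec:game} fixes the game-theoretic vocabulary, and Section \ref{sec:main} contains the results on equilibria.

\section{Function lattices and their sublattices}\label{sec:lattice}
We write $\N=\{0,1,2,\dots\}$. Countable sets may be finite.

\begin{df}\label{df:inc}
A sublattice of a complete lattice is \emph{subcomplete} if it contains the supremum and the infimum of each of its nonempty subsets. A correspondence $F$ from a poset to a lattice is \emph{increasing} if, whenever $t\le t'$, $v\in F(t)$ and $v'\in F(t')$, one has
\[v\wedge v'\in F(t),\qquad v\vee v'\in F(t').\]
Its values are then sublattices. For a self correspondence $F$, put $\Fix(F)=\{t:t\in F(t)\}$.
\end{df}

\begin{df}[Function lattice]
For a probability measure $\mu$, let $L^1(\mu;[0,1])$ be the set of classes of measurable functions with values in $[0,1]$, with the almost everywhere order and the metric $\int|x-y|\,d\mu$. A \emph{function lattice} is a nonempty closed sublattice of such a space.
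\end{df}

We use the following standard facts. Every nonempty subset of $L^1(\mu;[0,1])$ has a supremum, which is the pointwise supremum of a countable subset, and likewise for the infimum. Monotone sequences converge, and every convergent sequence has a subsequence converging almost everywhere. Hence a sublattice is closed if and only if it is subcomplete. A function lattice $L$ is thus complete and distributive, and $\vee,\wedge$ commute with limits of monotone sequences. The function
\[\varphi:L\to[0,1],\qquad \varphi(x)=\int x\,d\mu\]
is continuous and strictly increasing. The order dual of $L$ is identified with the function lattice $1-L$.

\begin{eg}\label{eg:lattices}
The following are function lattices, up to an isomorphism that preserves the order and the topology.
\begin{enumerate}
\item Nonempty compact sublattices of $\R^d$ or of $\R^\N$. (Rescale the coordinates and take $\mu$ atomic.)
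\item Order intervals $[f,g]$ of $L^p(\nu)$, for $1\le p<\infty$. (Use $x\mapsto (x-f)/(g-f)$, with $\mu$ proportional to $(g-f)^p\nu$.)
\item The probability measures on $[0,1]$, with first order stochastic dominance and the weak topology. (Use survival functions.)
\item Countable products of function lattices. (Use a weighted disjoint union of the measure spaces.)
\end{enumerate}
\end{eg}

\begin{df}[Tail-closed sublattice]\label{df:tail}
A sublattice $V$ of a function lattice $L$ is \emph{tail-closed} if it satisfies the following condition and its order dual.
\begin{itemize}
\item[(T)] Let $v\in V$, let $(v_n)_{n\in\N}$ be a sequence in $V$ with $v_n\ge v$, and put $\bar v_j=\sup_{n\ge j}v_n$. If $\inf_j\bar v_j=v$ and $v_i\wedge\bar v_j\in V$ for all $i,j\in\N$, then $\bar v_0\in V$.
\end{itemize}
\end{df}

\begin{rk}\label{rk:simple}
The equality $\inf_j\bar v_j=v$ says that $v_n\to v$ almost everywhere. So $V$ is tail-closed as soon as it contains the supremum and the infimum of each of its sequences that converges \emph{to a point of $V$}. The basic non-example is the lattice of finite sets in $\{0,1\}^\N$, with $v=\emptyset$ and $v_n=\{n\}$.
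\end{rk}

\begin{df}\label{df:stable}
A map between function lattices is a \emph{morphism} if it either preserves or interchanges the suprema and the infima of nonempty countable sets. (It then does so for all nonempty sets.) A class $\mathcal C$ of pairs $(V,L)$, where $V$ is a sublattice of a function lattice $L$, is \emph{stable} if it has two properties.
\begin{enumerate}
\item If $(V_k,L)\in\mathcal C$ for every $k\in\N$, then $(\bigcap_kV_k,L)\in\mathcal C$.
\item If $(V,K)\in\mathcal C$, and $\rho:L'\to K$ is a morphism defined on a nonempty closed sublattice $L'$ of a function lattice $L$, then $(\rho^{-1}(V),L)\in\mathcal C$.
\end{enumerate}
\end{df}

The second property allows one to impose a closed constraint, to add irrelevant variables and to reverse the order. Morphisms are continuous, so the closed sublattices form a stable class, and so do the $G_\delta$ sublattices.

\begin{lm}\label{lm:stable}
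The class of tail-closed sublattices is stable. It is also closed under arbitrary intersections and countable products.
\end{lm}
\begin{proof}
The assertion on intersections is immediate from the definition. A morphism $\rho$ sends data satisfying the hypotheses of (T) in $\rho^{-1}(V)$ to data satisfying the hypotheses of (T), or of its dual, in $V$. The same holds for the dual of (T). This gives the assertion on inverse images. A product is the intersection of the inverse images of its factors under the projections.
\end{proof}

A lattice has \emph{finite breadth} if there is $d\in\N$ such that every nonempty finite join (resp. meet) equals the join (resp. meet) of at most $d$ of its terms. This holds for every sublattice of a product of $d$ chains.

\begin{thm}\label{thm:Gdelta}
A sublattice $V$ of a function lattice $L$ is tail-closed in each of the following cases:
\begin{enumerate}
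\item $V$ is a $G_\delta$ subset of $L$;
\item $V$ has finite breadth.
\end{enumerate}
\end{thm}
\begin{proof}
Both hypotheses are self-dual, so it is enough to verify (T). Let $v$ and $(v_n)$ satisfy its hypotheses.
\begin{enumerate}
\item We use the classical category argument for ideals on $\N$. Define
\[\pi:\{0,1\}^\N\to L,\qquad \pi(B)=\sup(\{v\}\cup\{v_n:n\in B\}).\]
If $B$ and $B'$ have the same elements below $j$, then $|\pi(B)-\pi(B')|\le\bar v_j-v$. Hence $\pi$ is continuous. The set $\pi^{-1}(V)$ is a $G_\delta$, and it is dense because it contains every finite set. Its image under complementation is a dense $G_\delta$ too. By Baire's theorem, there is $B$ with $\pi(B)\in V$ and $\pi(\N\setminus B)\in V$. The join of these two elements is $\bar v_0$.
\item For every $m$, write $v_0\vee\dots\vee v_m=v_{n_1(m)}\vee\dots\vee v_{n_d(m)}$. Along a subsequence of the integers $m$, each of the $d$ indices is constant or tends to infinity. In the limit, $\bar v_0$ is a finite join of elements of $\{v,v_0,v_1,\dots\}$.\qedhere
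\end{enumerate}
\end{proof}

\begin{eg}
The functions with $0<x<1$ almost everywhere form a $G_\delta$ sublattice of $L^1(\mu;[0,1])$. The atomless measures form a $G_\delta$ sublattice of the lattice in Example \ref{eg:lattices} (3). Neither has a maximal or a minimal element.
\end{eg}

Tail-closedness will be used through the next lemma and its dual.

\begin{lm}\label{lm:limit}
Let $V$ be a tail-closed sublattice of a function lattice $L$, and let $v\in V$. Let $(c_n)$ be an increasing sequence and $(l_n)$ a decreasing sequence in $L$, with $l_0=\max L$. Assume that, for all $i,j,n\in\N$,
\[v\vee(c_i\wedge l_j)\in V,\qquad c_{n+1}\le c_n\vee l_n,\qquad \inf_kl_k\le v.\]
Then $v\vee\sup_nc_n\in V$.
\end{lm}
\begin{proof}
Put $c=\sup_nc_n$ and $v_n=v\vee(c_{n+1}\wedge l_n)\in V$. By distributivity, $c_{n+1}=c_n\vee(c_{n+1}\wedge l_n)$. So for $n\ge j$,
\[c_{n+1}\wedge l_j=(c_n\wedge l_j)\vee(c_{n+1}\wedge l_n).\]
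Induction on $m\ge j$ gives $c_{m+1}\wedge l_j=\bigvee_{n=j}^m(c_{n+1}\wedge l_n)$. Therefore $\bar v_j=v\vee(c\wedge l_j)$. It follows that $\inf_j\bar v_j=v$ and that
\[v_i\wedge\bar v_j=v\vee(c_{i+1}\wedge l_{\max(i,j)})\in V.\]
By (T), the element $\bar v_0=v\vee c$ lies in $V$.
\end{proof}

\section{Fixed point theorem and its converse}\label{sec:fix}

\begin{thm}\label{thm:fix}
Let $L$ be a function lattice, and let $F:L\twoheadrightarrow L$ be an increasing correspondence with nonempty tail-closed values. Then $\Fix(F)$ is nonempty.
\end{thm}

For $t\in L$, put
\begin{align*}
I(t)&=\{x\in L:x\vee v\in F(t)\text{ for all }v\in F(t)\},\\
H(t)&=\{y\in L:y\wedge v\in F(t)\text{ for all }v\in F(t)\}.
\end{align*}
When $F(t)$ is a point, these are the sets of elements below it and above it.

\begin{lm}\label{lm:IH}\hfill
\begin{enumerate}
\item The set $I(t)$ is closed under $\vee$ and contains $F(t)$ and $\min L$. The set $H(t)$ is closed under $\wedge$ and contains $F(t)$ and $\max L$.
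\item If $s\le t$, then $I(s)\subset I(t)$ and $H(t)\subset H(s)$.
\item If $x\in I(t)$ and $y\in H(t)$, then $x\wedge y\in I(t)$ and $x\vee y\in H(t)$.
\end{enumerate}
\end{lm}
\begin{proof}
Point (1) is clear. By duality, we treat only $I$ in the other two points. Fix $v\in F(t)$.

For (2), let $x\in I(s)$. The meet $v'$ of $v$ with any element of $F(s)$ lies in $F(s)$. Then $x\vee v'\in F(s)$, so $x\vee v=(x\vee v')\vee v\in F(t)$.

For (3), distributivity gives $(x\wedge y)\vee v=((x\vee v)\wedge y)\vee v\in F(t)$.
\end{proof}

We use Lemma \ref{lm:IH} without further mention. For $y\in L$, put
\[D(y)=\{a\in L:a\le y,\ a\in I(a)\},\qquad T(y)=\sup D(y).\]
The set $D(y)$ contains $\min L$ and is closed under $\vee$. Both $D(y)$ and $T(y)$ increase with $y$. Call $y$ a \emph{ceiling} if $y\in H(a)$ for every $a\in D(y)$. For instance, $\max L$ is a ceiling.

For a single-valued map, $T(\max L)$ is Tarski's greatest fixed point. For a correspondence, it may be too large. We lower the ceiling in countably many steps, while raising a floor beneath it. The two sequences are interleaved as in the classical separation of two countable families of sets. The nearly optimal choices are an exhaustion device, as in \cite{BB76}.

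\begin{proof}[Proof of Theorem \ref{thm:fix}]
\emph{Step 1: construction.} We build increasing sequences $(c_n)$, $(u_n)$ and decreasing sequences $(y_n)$, $(l_n)$, such that every $y_n$ is a ceiling and
\begin{gather}
c_n\in D(y_n),\qquad u_n\in I(c_n),\qquad l_n\in H(T(y_n)),\label{eq:inv1}\\
u_n\wedge y_n\le c_n,\qquad y_n\le c_n\vee l_n.\label{eq:inv2}
\end{gather}
Start with $c_0=u_0=\min L$ and $y_0=l_0=\max L$. Suppose that the terms of index $n$ are given.

Let $U_n$ be the union of the sets $I(a)$ for $a\in D(y_n)$. Choose $a\in D(y_n)$ and $u'\in I(a)$ with $\varphi(u')\ge\sup\varphi(U_n)-2^{-n}$. Replacing $a$ by $a\vee c_n$, we may assume $a\ge c_n$. Put
\[u_{n+1}=u'\vee u_n,\qquad c_{n+1}=a\vee(u_{n+1}\wedge y_n).\]
We have $a,u_{n+1}\in I(a)$ and $y_n\in H(a)$. So $u_{n+1}$ and $c_{n+1}$ belong to $I(a)\subset I(c_{n+1})$. In particular, $c_{n+1}\in D(y_n)$. Moreover,
\begin{equation}\label{eq:u}
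\varphi(x)\le\varphi(u_{n+1})+2^{-n}\quad\text{for all }x\in U_n.
\end{equation}

Let $\Lambda_n$ be the union of the sets $H(T(y'))$, where $y'$ runs over the ceilings with $c_{n+1}\le y'\le y_n$. One such ceiling is $y_n$. Choose such a $y'$ and $l'\in H(T(y'))$ with $\varphi(l')\le\inf\varphi(\Lambda_n)+2^{-n}$. Put
\[l_{n+1}=l'\wedge l_n,\qquad y_{n+1}=y'\wedge(c_{n+1}\vee l_{n+1}).\]
As $c_{n+1}\le T(y')\le T(y_n)$, we have $c_{n+1}\in I(T(y'))$ and $l_{n+1}\in H(T(y'))$. So for every $b\in D(y')$,
\[c_{n+1}\vee l_{n+1}\in H(T(y'))\subset H(b),\]
whence $y_{n+1}\in H(b)$. Since $D(y_{n+1})\subset D(y')$, the element $y_{n+1}$ is a ceiling. Now \eqref{eq:inv1} and \eqref{eq:inv2} hold at index $n+1$, and
\begin{equation}\label{eq:l}
\varphi(l_{n+1})\le\varphi(x)+2^{-n}\quad\text{for all }x\in\Lambda_n.
\end{equation}

Let $c,u,y,l$ be the limits of the four sequences. Then $c\le y$, and $c_n\in D(y)$ for every $n$.

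\emph{Step 2: $y$ is a ceiling.} Let $a\in D(y)$ and $v\in F(a)$. For all $i,j$, we have $a\vee c_j\in D(y)\subset D(y_i)$. Hence $v\vee u_{n+1}\in I(a\vee c_{n+1})\subset U_n$. Passing to the limit in \eqref{eq:u}, we get $\varphi(v\vee u)\le\varphi(u)$, that is,
\[v\le u.\]
Next, $u_j\in I(a\vee c_j)$, and $y_i\in H(a\vee c_j)$ because $y_i$ is a ceiling. So $y_i\vee u_j\in H(a\vee c_j)\subset H(a)$, and
\[v\wedge(y_i\vee u_j)\in F(a)\quad\text{for all }i,j.\]
Finally, \eqref{eq:inv2} gives $y_n\wedge u_n\le c_n\le y_{n+1}$. The dual of Lemma \ref{lm:limit}, applied to $(y_n)$ and $(u_n)$, yields $v\wedge y\in F(a)$. Thus $y\in H(a)$.

\emph{Step 3: $t:=T(y)$ belongs to $D(y)$.} Let $v\in F(t)$. By Step 2, $y$ is one of the ceilings in the definition of every $\Lambda_n$, so $H(t)\subset\Lambda_n$. As $t\le T(y_j)$, we have $l_j\in H(t)$ for all $j$. Hence $v\wedge l_{n+1}\in\Lambda_n$. Passing to the limit in \eqref{eq:l}, we get $\varphi(l)\le\varphi(v\wedge l)$, that is,
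\[l\le v.\]
As $c_i\in D(y)$, we have $c_i\in I(c_i)\subset I(t)$. Therefore $c_i\wedge l_j\in I(t)$ for all $i,j$. Also $c_{n+1}\le y_n\le c_n\vee l_n$. Lemma \ref{lm:limit} gives $v\vee c\in F(t)$. On the other hand, by \eqref{eq:inv2},
\[c\le t\le y\le c\vee l\le c\vee v.\]
So $v\vee t=v\vee c\in F(t)$. This proves $t\in I(t)$, and $t\in D(y)$.

\emph{Step 4: conclusion.} By Steps 2 and 3, $y\in H(t)$. Hence $F(t)$ has an element $z\le y$. Since $t\in I(t)$, we have $t\vee z\in F(t)\subset I(t\vee z)$. Thus $t\vee z\in D(y)$, which forces $t\vee z\le t$. Therefore $t=t\vee z\in F(t)$.
\end{proof}

Theorem \ref{thm:fix} is not accompanied by a selection theorem like Fact \ref{ft:Kuk}.

\begin{eg}\label{eg:noselection}
Let $W$ be the set of finite words over $\N$. Let $\mathcal T\subset\{0,1\}^W$ consist of the nonempty prefix-closed sets $\tau$ such that, for every $s\in\tau$, the set $\{j:sj\in\tau\}$ is a nonempty final segment of $\N$. A \emph{branch} of $\tau$ is an element of $\N^\N$ all of whose finite prefixes lie in $\tau$. Every $\tau\in\mathcal T$ has a branch.

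Order the countable subsets $Z$ of $\N^\N$ by reverse inclusion, and let $G(Z)$ be the set of $\tau\in\mathcal T$ with no branch in $Z$. This set is cut out by countably many open or closed conditions, so it is a $G_\delta$. It is nonempty: if $Z\subset\{z_0,z_1,\dots\}$, take the words $s$ with $s(n)>z_n(n)$ at every position $n$. The correspondence $G$ is increasing, because $\mathcal T$ is a sublattice and a branch of $\tau\cup\tau'$ is a branch of $\tau$ or of $\tau'$.

Suppose that $g$ is an increasing selection of $G$. By recursion on $\alpha<\omega_1$, put $Z_\alpha=\{z_\beta:\beta<\alpha\}$ and choose a branch $z_\alpha$ of $g(Z_\alpha)$. The sets $g(Z_\alpha)$ form a strictly decreasing $\omega_1$-sequence of subsets of the countable set $W$. This is impossible.
\end{eg}

\begin{thm}\label{thm:converse}
For a stable class $\mathcal C$, the following are equivalent.
\begin{enumerate}
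\item On every function lattice $L$, every increasing correspondence $F$ with nonempty values, such that $(F(t),L)\in\mathcal C$ for all $t\in L$, has a fixed point.
\item Every member of $\mathcal C$ is tail-closed.
\end{enumerate}
\end{thm}

One lattice serves as a test for all classes. Give $P=\{(a,b)\in\Q^2:a\le b\}$ the product order, and let $X\subset\{0,1\}^P$ be the compact function lattice of its down-sets. Define
\[\gamma:X\to[-\infty,+\infty],\qquad \gamma(x)=\sup\{a\in\Q:(a,a)\in x\}.\]
This is a continuous lattice homomorphism. Since $(a,a)\le(a,b)\le(b,b)$ in $P$, we have
\begin{equation}\label{eq:gamma}
b<\gamma(x)\ \Rightarrow\ (a,b)\in x,\qquad a>\gamma(x)\ \Rightarrow\ (a,b)\notin x.
\end{equation}
For $r\in\R$, write $X_r=\gamma^{-1}(r)$. The map
\[x\mapsto x^*=\{(a,b)\in P:(-b,-a)\notin x\}\]
is an order-reversing involution of $X$, and $\gamma(x^*)=-\gamma(x)$. Finally, enumerate $P=\{p_0,p_1,\dots\}$ and put
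\[w:X\to[0,1],\qquad w(x)=\sum_{n:\,p_n\in x}2\cdot3^{-n-1}.\]
The function $w$ is continuous, increasing and injective.

Call a nonempty sublattice $G$ of $X_r$ \emph{$r$-admissible} if, for all $x\in G$ and $x'\in X$,
\[\gamma(x')<r\ \Rightarrow\ x\cup x'\in G,\qquad \gamma(x')>r\ \Rightarrow\ x\cap x'\in G.\]

\begin{lm}\label{lm:avoid}
Let $\mathcal C$ be a stable class with a member that is not tail-closed. For every $r\in\R$ and every $x_0\in X$, there is an $r$-admissible $G$ with $(G,X)\in\mathcal C$ and $x_0\notin G$.
\end{lm}
\begin{proof}
Choose rationals $a_n$ strictly increasing to $r$, and $b_n$ strictly decreasing to $r$. After passing to a subsequence, $x_0$ contains either all the pairs $(a_n,b_n)$ or none of them. In the second case, $x_0^*$ contains all the pairs $(-b_n,-a_n)$. The involution is a morphism, and it exchanges $r$-admissible and $(-r)$-admissible sets. So it suffices to treat the first case.

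Since $z\mapsto1-z$ is a morphism, there is $(V,K)\in\mathcal C$ for which (T) itself fails. Let $v$ and $(v_n)$ witness the failure, so that $\bar v_0\notin V$. Put $c_i=v_0\vee\dots\vee v_i$ and
\[V'=\{z\in K:z\wedge\bar v_k\in V\text{ for all }k\in\N\}.\]
This sublattice contains $v$ and all the $c_i\wedge\bar v_j$, and it does not contain $\bar v_0$. It is mapped into itself by each $z\mapsto z\wedge\bar v_k$. Define
\[\rho:X\to K,\qquad\rho(x)=\sup\bigl(\{v\}\cup\{c_i\wedge\bar v_j:(a_i,b_j)\in x\}\bigr).\]

We claim that $\rho$ is an order-preserving morphism. Choose representatives such that $v_n\ge v$ and $v_n\to v$ everywhere. Fix a point $\omega$ of the measure space and a real number $\theta$ with $v(\omega)<\theta<\bar v_0(\omega)$. Let $i$ be the least index with $c_i(\omega)>\theta$, and $j$ the largest index with $\bar v_j(\omega)>\theta$. Every $x\in X$ is a down-set, so
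\[\rho(x)(\omega)>\theta\iff(a_i,b_j)\in x.\]
As $\rho$ takes its values in $[v,\bar v_0]$, this shows that it preserves countable infima. It clearly preserves countable suprema.

Put $G=\{x\in X_r:\rho(x)\in V'\}$. It is the intersection of the inverse images of $V$ under the morphisms $x\mapsto\rho(x)\wedge\bar v_k$ on $X_r$. So $(G,X)\in\mathcal C$. It contains $\{(a,b)\in P:b<r\}$, whose image under $\rho$ is $v$. As $\rho(x_0)\ge c_n\wedge\bar v_n\ge v_n$ for all $n$, we have $\rho(x_0)=\bar v_0$. Hence $x_0\notin G$.

It remains to check admissibility. Let $x\in G$ and $x'\in X$.

Suppose that $\gamma(x')<r$. By \eqref{eq:gamma}, only finitely many indices $i$ occur in the pairs $(a_i,b_j)\in x'$. For each of them, the least such $j$ gives the largest term $c_i\wedge\bar v_j$. So $\rho(x')$ is a finite join of elements of $V'$, and $x\cup x'\in G$.

Suppose that $\gamma(x')>r$. By \eqref{eq:gamma}, there is a least $k$ such that $(a_i,b_k)\in x'$ for all $i$. The terms of $\rho(x')$ with $j\ge k$ have supremum $\bar v_k$. For each $j<k$, the indices $i$ with $(a_i,b_j)\in x'$ form a proper initial segment of $\N$, hence a finite set. Thus $\rho(x')=\bar v_k\vee z$ with $z\in V'$, and
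\[\rho(x\cap x')=(\rho(x)\wedge\bar v_k)\vee(\rho(x)\wedge z)\in V'.\]
So $x\cap x'\in G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
By Theorem \ref{thm:fix}, (2) implies (1). Suppose that (2) fails. For $r\in[0,1]$, the set $w^{-1}(r)$ has at most one element. Lemma \ref{lm:avoid} provides an $r$-admissible $G_r$ with $(G_r,X)\in\mathcal C$ and $G_r\cap w^{-1}(r)=\emptyset$. Put $F(x)=G_{w(x)}$. Since $w$ is increasing and the $G_r$ are admissible sublattices, $F$ is increasing. It has no fixed point.
\end{proof}

\section{Quasisupermodular games}\label{sec:game}
We allow a constraint on joint strategies, as in \cite{Top98,Yu24a}.

\begin{df}
A \emph{game on lattices} $(N,\{S_i\}_{i\in N},S,\{f_i\}_{i\in N})$ consists of a nonempty set $N$ of players, a complete lattice $S_i$ for each player, a nonempty sublattice $S\subset\prod_iS_i$ of feasible profiles, and payoff functions $f_i:\prod_jS_j\to\R$. For $x\in S$, put
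\[S_i(x_{-i})=\{y\in S_i:(y,x_{-i})\in S\},\qquad Y_i(x)=\argmax_{y\in S_i(x_{-i})}f_i(y,x_{-i}).\]
We say that \emph{best responses exist} if all the sets $Y_i(x)$ are nonempty. The set of (pure) Nash equilibria is
\[E=\{x\in S:x_i\in Y_i(x)\text{ for all }i\in N\}.\]
\end{df}

\begin{df}[\cite{MS94}]\label{df:qsm}
Such a game is \emph{quasisupermodular} if the following implications hold for every $i\in N$, and also hold with both inequalities made strict.
\begin{itemize}
\item For $y,y'\in S_i$ and $t\in\prod_{j\ne i}S_j$,
\[f_i(y,t)\ge f_i(y\wedge y',t)\ \Rightarrow\ f_i(y\vee y',t)\ge f_i(y',t).\]
\item For $y\le y'$ in $S_i$ and $t\le t'$ in $\prod_{j\ne i}S_j$,
\[f_i(y',t)\ge f_i(y,t)\ \Rightarrow\ f_i(y',t')\ge f_i(y,t').\]
\end{itemize}
The game is \emph{supermodular} if every $f_i$ is supermodular in $x_i$ and has increasing differences in $(x_i,x_{-i})$. A supermodular game is quasisupermodular.
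\end{df}

\begin{rk}
These conditions are imposed on the whole product, whereas \cite{Yu24a} imposes its conditions only on $S$. We need this in the next lemma, which is a case of the monotonicity theorem of Milgrom and Shannon \cite[Theorem 4]{MS94}.
\end{rk}

\begin{lm}\label{lm:Yinc}
In a quasisupermodular game, every $Y_i:S\twoheadrightarrow S_i$ is increasing.
\end{lm}
\begin{proof}
Let $x\le x'$ in $S$, $y\in Y_i(x)$ and $y'\in Y_i(x')$. As $S$ is a sublattice, $y\wedge y'\in S_i(x_{-i})$ and $y\vee y'\in S_i(x'_{-i})$. From $f_i(y,x_{-i})\ge f_i(y\wedge y',x_{-i})$, the two implications give $f_i(y\vee y',x'_{-i})\ge f_i(y',x'_{-i})$. The latter inequality cannot be strict, so neither is the former. Hence $y\wedge y'\in Y_i(x)$ and $y\vee y'\in Y_i(x')$.
\end{proof}

\section{Main results on equilibria}\label{sec:main}
Consider a game on lattices. The set $N$ may have any cardinality.

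\begin{as}\label{as}\hfill
\begin{itemize}
\item The sublattice $S$ is subcomplete in $\prod_iS_i$.
\item Best responses exist, and every $Y_i$ is increasing.
\item There is a countable set $J\subset N$ such that, for $i\in J$, $S_i$ is a function lattice and the values of $Y_i$ are tail-closed, while for $i\notin J$ the values of $Y_i$ are subcomplete in $S_i$.
\end{itemize}
\end{as}

By \cite[Theorem 2.13]{Yu24a}, the first condition means that $S$ is compact in the product of the interval topologies.

\begin{thm}\label{thm:game}
Under Assumption \ref{as}, the set $E$ is nonempty. More precisely, let $E_0,E_1$ be finite, possibly empty, subsets of $E$ with $e_0\le e_1$ for all $e_0\in E_0$ and $e_1\in E_1$. Then some equilibrium lies above $E_0$ and below $E_1$.
\end{thm}
\begin{proof}
Put $a=\sup(E_0\cup\{\min S\})$ and $b=\inf(E_1\cup\{\max S\})$. These are elements of $S$ with $a\le b$. Let $B=\prod_i[a_i,b_i]$. For $x\in B$, let $\hat x$ be the least element of $S$ above $x$. The map $x\mapsto\hat x$ is increasing from $B$ to $S\cap B$. Define
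\[F_i(x)=Y_i(\hat x)\cap[a_i,b_i],\qquad x\in B.\]
Every $y\in Y_i(\hat x)$ lies between $(\min S)_i$ and $(\max S)_i$. Since $Y_i$ is increasing and $E_0,E_1$ are finite sets of equilibria, $(y\vee a_i)\wedge b_i\in F_i(x)$. So $F_i$ is increasing with nonempty values. These values are subcomplete for $i\notin J$, and tail-closed for $i\in J$.

We claim that
\begin{equation}\label{eq:E}
E\cap B=\{x\in B:x_i\in F_i(x)\text{ for all }i\in N\}.
\end{equation}
The inclusion from left to right is clear. If $x$ lies in the right-hand side, then $(x_i,\hat x_{-i})\in S$ for every $i$. As $x\le\hat x$, the infimum of these profiles is $x$. So $x\in S$ and $\hat x=x$, which gives $x\in E$.

Write $B=B_J\times B_{N\setminus J}$. For $z\in B_J$, the self map
\[z'\mapsto(\min F_i(z,z'))_{i\notin J}\]
of the complete lattice $B_{N\setminus J}$ is increasing, and it increases with $z$. By Tarski's theorem it has a least fixed point $g(z)$, namely the infimum of the points lying above their images. This description shows that $g$ is increasing.

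Now $B_J$ is a function lattice (a single point if $J=\emptyset$). The correspondence
\[B_J\twoheadrightarrow B_J,\qquad z\mapsto\prod_{i\in J}F_i(z,g(z))\]
is increasing with nonempty values, and these are tail-closed by Lemma \ref{lm:stable}. By Theorem \ref{thm:fix}, it has a fixed point $z$. By \eqref{eq:E}, $(z,g(z))\in E\cap B$.
\end{proof}

A real function on a metric space is of \emph{Baire class one} if it is a pointwise limit of a sequence of continuous functions. It is of \emph{Baire class two} if it is a pointwise limit of a sequence of functions of Baire class one.

\begin{cor}\label{cor:Baire}
Consider a quasisupermodular game in which $N$ is countable, every $S_i$ is a function lattice, and $S$ is subcomplete. Assume that best responses exist, and that $f_i(\cdot,x_{-i}):S_i(x_{-i})\to\R$ is of Baire class one for all $i\in N$ and $x\in S$. Then the conclusions of Theorem \ref{thm:game} hold. In particular, there is a Nash equilibrium.
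\end{cor}
\begin{proof}
The sublattice $S_i(x_{-i})$ is subcomplete, hence closed in $S_i$. Let $g_n$ be continuous functions on it that converge pointwise to $f_i(\cdot,x_{-i})$, and let $M$ be the maximum of the limit. Then
\[Y_i(x)=\bigcap_{k\ge1}\ \bigcup_{n\ge k}\{g_n>M-1/k\}\]
is a $G_\delta$. By Lemma \ref{lm:Yinc} and Theorem \ref{thm:Gdelta}, Assumption \ref{as} holds with $J=N$.
\end{proof}

\begin{rk}
If Assumption \ref{as} holds with $J=\emptyset$, then \eqref{eq:E} and Fact \ref{ft:Zhou} show that $E$ is a nonempty complete lattice, for every player set and every subcomplete $S$. For infinitely many players and $S$ not a product, \cite[Theorem 4.12]{Yu24a} gives existence only, under continuity hypotheses. We do not know whether Corollary \ref{cor:Baire} holds for uncountable $N$.
\end{rk}

\begin{eg}\label{eg:notlattice}
Let $S_1=S_2=\{0,1\}$, $S_3=[0,1]$, and let $S$ be the product. Put $f_1=f_2=0$. Put $f_3(x)=2x_1x_2-1$ if $x_3>0$, and $f_3(x)=0$ if $x_3=0$. This supermodular game satisfies the hypotheses of Corollary \ref{cor:Baire}. The upper bounds in $E$ of the equilibria $(1,0,0)$ and $(0,1,0)$ are the profiles $(1,1,s)$ with $s>0$. So $E$ is not a lattice.
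\end{eg}

The last theorem shows that the Baire class in Corollary \ref{cor:Baire} is optimal, even for supermodular games. It also shows that nonempty $F_\sigma$ values, unlike $G_\delta$ values, do not guarantee a fixed point.

\begin{thm}\label{thm:Baire2}
There is a two-player supermodular game with $S=S_1\times S_2$ and no Nash equilibrium, such that
\begin{itemize}
\item $S_1$ is a compact sublattice of $\{0,1\}^\N$, and $S_2=[0,1]$;
\item $f_1$ is bounded and of Baire class two, and $f_2$ is continuous;
\item all best response sets are nonempty and $F_\sigma$.
\end{itemize}
\end{thm}
\begin{proof}
We use $P$, $X$, $\gamma$ and $w$ from Section \ref{sec:fix}. Let $S_1=\gamma^{-1}([0,1])$. Put
\[Q=\{(k2^{-n},(k+2)2^{-n}):n\in\N,\ k\in\mathbb Z,\ -1\le k<2^n\}\subset P.\]
For $r\in[0,1]$, the set $Q_r=\{(a,b)\in Q:a<r<b\}$ is infinite. For each $\varepsilon>0$, only finitely many $(a,b)\in Q$ have $b-a>\varepsilon$. So \eqref{eq:gamma} gives
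\begin{equation}\label{eq:finite}
\gamma(x)<r\ \Rightarrow\ |Q_r\cap x|<\infty,\qquad \gamma(x)>r\ \Rightarrow\ |Q_r\setminus x|<\infty.
\end{equation}
Consider the disjoint sets
\[A_0=\{x\in S_1:|Q_{\gamma(x)}\cap x|<\infty\},\quad A_1=\{x\in S_1:|Q_{\gamma(x)}\setminus x|<\infty\}.\]
For $p\in Q$, the conditions $p\in Q_{\gamma(x)}\cap x$ and $p\in Q_{\gamma(x)}\setminus x$ are open in $x$. Hence $A_0$ and $A_1$ are $F_\sigma$, and
\[C=\{\gamma(x):x\in A_0,\ w(x)=\gamma(x)\}\]
is $\sigma$-compact. Let $h:S_1\to\{0,1\}$ be the indicator function of
\[(A_1\cap\gamma^{-1}(C))\cup(A_0\setminus\gamma^{-1}(C)).\]
It is a polynomial in indicator functions of $F_\sigma$ sets, so it is of Baire class two. We check three properties.

\emph{(a) The function $h$ is supermodular.} If $\gamma(x)<\gamma(x')$, then $\gamma(x\cap x')=\gamma(x)$ and $\gamma(x\cup x')=\gamma(x')$. By \eqref{eq:finite}, $h(x\cap x')=h(x)$ and $h(x\cup x')=h(x')$. On a single fiber $X_r$, the function $h$ is the indicator of an ideal or of a filter, and such functions are supermodular.

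\emph{(b) For $r\in[0,1]$, the function $h$ takes the value $1$ on $X_r$.} Indeed, $\{(a,b)\in P:b<r\}$ lies in $X_r\cap A_0$, and $\{(a,b)\in P:a\le r\}$ lies in $X_r\cap A_1$.

\emph{(c) If $w(x)=\gamma(x)$, then $h(x)=0$.} If $x\in A_0$, then $\gamma(x)\in C$ and $x\notin A_1$. If $x\notin A_0$, then $\gamma(x)\notin C$, because $w$ is injective.

Define
\[f_1(x,r)=h(x)-(\gamma(x)-r)^2,\qquad f_2(x,r)=-(r-w(x))^2.\]
As $\gamma$ is a homomorphism to a chain, every function of $\gamma(x)$ is modular. So $f_1(\cdot,r)$ is supermodular by (a). Both payoffs have increasing differences, because $\gamma$ and $w$ are increasing. By (b), the set of best responses of player $1$ to $r$ is $\{x\in X_r:h(x)=1\}$. It equals $X_r\cap A_0$ or $X_r\cap A_1$, so it is $F_\sigma$. The only best response of player $2$ to $x$ is $w(x)$. At an equilibrium we would have $\gamma(x)=r=w(x)$ and $h(x)=1$, contrary to (c).
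\end{proof}

\end{document}
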